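\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,mathtools,amsfonts,amsthm}
\usepackage{bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\y{\bm{y}}
\newcommand\lam{\bm{\lambda}}
\newcommand\e{\bm{e}}
\newcommand\B{\mathcal{B}}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm{d}}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{The limits of higher order transmission conditions for Schwarz methods in time in self-adjoint parabolic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the non-overlapping Schwarz method with two time subdomains for parabolic optimal control, in the worst case over symmetric positive semi-definite spatial operators. The transmission conditions are arbitrary real combinations of the state, the adjoint state and their first $m$ time derivatives. We prove that the best error reduction in one subdomain solve is $H^{m+o(m)}$, where $H=1/9.28902\ldots$ is Halphen's constant. The best convergence factor of a full iteration also decays geometrically in $m$ and no faster. Its rate is, up to absolute constants, the squared ratio of the shorter to the longer subdomain. For unequal subdomains, a geometric lower bound persists under relaxation and polynomial acceleration. For fixed $m$ and vanishing control cost, we find the exact limit of the best unrelaxed convergence factor, which is close to $2e^{-(2m+1)\pi}$.
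\end{abstract}

\section{Introduction}\label{sec:1}

The speed of Schwarz's alternating method~\cite{Schwarz1870} depends on which data the subdomains exchange. For non-overlapping decompositions in space, Lions~\cite{Lions1990} obtained convergence with Robin conditions. Optimized conditions of higher order are faster, but their convergence factors still tend to one under mesh refinement~\cite{Gander2006}.

Decompositions in time of parabolic control problems behave differently. Gander and Kwok~\cite{GanderKwok} proved convergence without overlap when the state $\y$ and the adjoint state $\lam$ are exchanged, and improved it with the combinations $\lam+p\y$ and $\y-q\lam$; see also~\cite{Kwok}. Gander and Lu~\cite{GanderLu} found that exchanging the derivatives $\dot\y$ and $\dot\lam$ can work as well, computed relaxation parameters, and proposed to study the combinations $\dot\lam+p\dot\y$ and $\dot\y-q\dot\lam$. Related work treats Dirichlet--Neumann algorithms~\cite{GanderLuDN}, many subdomains~\cite{LuVanzan} and controllability~\cite{CocquetLu}. These papers analyze particular conditions. We ask how much can be gained from \emph{all} conditions with a given number of time derivatives. To our knowledge, no lower bound for this class was known.

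We use the model problem of~\cite{GanderKwok,GanderLu}. For $\nu>0$, $\gamma\geq0$ and a smooth target $\hat\y$, it reads
\[
\begin{aligned}
\min_{\y,\bm u}\ &\frac12\int_0^T\|\y-\hat\y\|^2\dd t+\frac\gamma2\|\y(T)-\hat\y(T)\|^2+\frac\nu2\int_0^T\|\bm u\|^2\dd t,\\
&\text{subject to}\quad \dot\y+A\y=\bm u,\quad \y(0)=\y_0 .
\end{aligned}
\]
Throughout, $A$ is symmetric positive semi-definite and time is continuous. The optimality system is
\begin{equation}\label{eq:opt}
\begin{aligned}
\dot\y+A\y&=\nu^{-1}\lam, & \y(0)&=\y_0,\\
\dot\lam-A\lam&=\y-\hat\y, & \lam(T)+\gamma\y(T)&=\gamma\hat\y(T).
\end{aligned}
\end{equation}
We split $(0,T)$ into $I_1=(0,\alpha)$ and $I_2=(\alpha,T)$. A \emph{transmission operator of order $m$} is
\begin{equation}\label{eq:B}
\B(\y,\lam)=\sum_{l=0}^m\big(\beta_l\,\partial_t^l\y(\alpha)+\beta_l'\,\partial_t^l\lam(\alpha)\big).
\end{equation}
Its scalar coefficients may vanish and may depend on $\nu,\gamma,T,\alpha$, but not on $A$. They are real unless stated otherwise. Given two such operators, iteration $\ell$ of the Schwarz method solves~\eqref{eq:opt} first on $I_1$ and then on $I_2$, with
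\begin{equation}\label{eq:schwarz}
\B_1(\y_1^\ell,\lam_1^\ell)=\B_1(\y_2^{\ell-1},\lam_2^{\ell-1}),\qquad
\B_2(\y_2^\ell,\lam_2^\ell)=\B_2(\y_1^{\ell},\lam_1^{\ell}).
\end{equation}
The eight variants of~\cite{GanderLu} and both families of combinations above have order one or less. We measure convergence in the worst case over $A$, so our upper bounds are independent of the spatial mesh.

Our tools come from approximation theory. The first is the theorem of Gonchar and Rakhmanov~\cite{GR} on rational approximation of $e^{-x}$. Stahl and Schmelzer~\cite{SS} extended it to exponentials with fixed rational factors and summands. The functions that arise here have infinitely many poles, and we reduce them to the exponential by M\"obius transformations whose coefficients have degree $o(m)$. We also use Nazarov's form of Tur\'an's lemma~\cite{Nazarov}, and Zolotarev's rational functions, whose use is classical for ADI parameters~\cite{Wachspress} and absorbing layers~\cite{DGK}.

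Section~\ref{sec:2} turns the choice of~\eqref{eq:B} into a rational approximation problem. Section~\ref{sec:3} gives the exact rate in $m$ when one condition is optimized. Section~\ref{sec:4} gives upper and lower bounds when both are optimized, and treats acceleration for $\alpha\neq T/2$. Section~\ref{sec:5} solves the unrelaxed problem for each fixed $m$ as $\nu\to0$, including the family proposed in~\cite{GanderLu}. Section~\ref{sec:6} contains numerical values and comments. Each theorem is proved by the argument that precedes it.

\section{Transmission conditions of higher order}\label{sec:2}

We replace $t$, $\lam$ and $A$ by $t/\sqrt\nu$, $\lam/\sqrt\nu$ and $\sqrt\nu A$, which preserves the class~\eqref{eq:B}. The remaining parameters are
\[
a:=\alpha/\sqrt\nu,\qquad b:=(T-\alpha)/\sqrt\nu,\qquad g:=\gamma/\sqrt\nu .
\]
For an eigenvalue $d\geq0$ of the scaled matrix, the errors $z$ and $\mu$ in the state and the adjoint state satisfy
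\[
\begin{pmatrix}\dot z\\ \dot\mu\end{pmatrix}=K\begin{pmatrix}z\\ \mu\end{pmatrix},\qquad
K:=\begin{pmatrix}-d&1\\1&d\end{pmatrix},\qquad K^2=\sigma^2I,\qquad \sigma:=\sqrt{d^2+1}.
\]
The operator~\eqref{eq:B} acts on this error as the row vector $B(d)=\sum_l(\beta_l,\beta_l')K^l$. Since $K^l$ has leading term $d^l\operatorname{diag}((-1)^l,1)$, \emph{the symbols $B$ of order $m$ are exactly the pairs of polynomials of degree at most $m$}.

At the interface, the errors from $I_1$ and $I_2$ are multiples of $e^{aK}(0,1)^T$ and $e^{-bK}(1,-g)^T$, hence of
\[
v_1=(Q,1)^T,\qquad v_2=(1,-P)^T .
\]
Here $Q=F_{a,0}$, $P=F_{b,g}$ and $F_{\tau,g}=N/D$, with the entire functions
\begin{equation}\label{eq:ND}
\begin{aligned}
N(d)&=e^{-\tau d}\big(g\cosh(\tau\sigma)+(1-gd)\sigma^{-1}\sinh(\tau\sigma)\big),\\
D(d)&=e^{-\tau d}\big(\cosh(\tau\sigma)+(d+g)\sigma^{-1}\sinh(\tau\sigma)\big).
\end{aligned}
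\end{equation}
On $[0,\infty)$ we have $D\geq\frac12$, and $P,Q$ are positive and tend to zero at infinity.

We call $\B_j$ \emph{admissible} if $B_jv_j\neq0$ for all $d\geq0$, that is, if the problem on $I_j$ is uniquely solvable for every $A$. By~\eqref{eq:schwarz}, the two solves multiply the error amplitude by
\[
\kappa_1=\frac{B_1v_2}{B_1v_1}\qquad\text{and}\qquad\kappa_2=\frac{B_2v_1}{B_2v_2},
\]
and the convergence factor of the mode is $\rho=\kappa_1\kappa_2$. If $B_1$ and $B_2$ are proportional to $(p,1)$ and $(1,-q)$, then
\begin{equation}\label{eq:pq}
\kappa_1=\frac{p-P}{1+pQ},\qquad \kappa_2=\frac{Q-q}{1+qP}.
\end{equation}
Any real rational functions $p,q$ of degree at most $m$ can occur. Written in lowest terms, they give admissible operators if they are finite on $[0,\infty)$ and the denominators in~\eqref{eq:pq} do not vanish there. The algorithms SD$_1$ and SN$_1$ of~\cite{GanderLu} correspond to $p=q=0$ and $p=q=1/d$. We study
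\[
\kappa_{j,m}:=\inf_{\B_j}\ \sup_{d\geq0}|\kappa_j(d)|,\qquad
\rho_m:=\inf_{\B_1,\B_2}\ \sup_{d\geq0}|\rho(d)|,
\]
where the infima are over real admissible operators of order $m$.

We need a second description of $v_1$ and $v_2$. Let $r:=\sigma-d\in(0,1]$, so that $d=(1-r^2)/(2r)$. The orthogonal vectors $\e_+=(r,1)^T$ and $\e_-=(1,-r)^T$ satisfy $K\e_\pm=\pm\sigma\e_\pm$. Expanding $(0,1)^T$ and $(1,-g)^T$ in this basis gives
\begin{equation}\label{eq:u}
u_1:=\e_++w_1\e_-=(1-rw_1)v_1,\qquad u_2:=\e_-+w_2\e_+=(1+rw_2)v_2,
\end{equation}
where
\[
w_1=h_1e^{-2ad},\quad w_2=h_2e^{-2bd},\quad h_1=-re^{-2ar},\quad h_2=\frac{r-g}{1+gr}e^{-2br}.
\]
Note that $|rw_1|\leq e^{-2a}$ and $|rw_2|\leq e^{-2b}$. Replacing $v_j$ by $u_j$ therefore changes $\kappa_1$ and $\kappa_2$ by factors bounded above and below, and leaves $\rho$ unchanged.

\section{One optimized transmission condition}\label{sec:3}

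In this section and the next, $a,b,g$ are fixed and $m$ is large. The positive constants $c,C$ do not depend on $m$, on $d$, or on the operators being optimized. A sequence is \emph{negligible} if it is $O(e^{-\Lambda m})$ for every $\Lambda$. The letter $\eta$ denotes negligible sequences with the same uniformity. We set
\[
k:=\big\lceil m/\sqrt{\log m}\,\big\rceil .
\]
Then $k=o(m)$, while $(C/k)^k$ and $(C/\sqrt m)^k$ are negligible.

Let $E_n$ be the error of best uniform approximation of $e^{-x}$ on $[0,\infty)$ by real rational functions of degree at most $n$. Gonchar and Rakhmanov~\cite{GR} proved that
\begin{equation}\label{eq:GR}
\lim_{n\to\infty}E_n^{1/n}=H=1/9.28902\ldots
\end{equation}

\emph{Upper bound.} Let $f$ be one of the functions $N,D$ in~\eqref{eq:ND}. With the branch $\sigma=d\sqrt{1+d^{-2}}$ on $|d|>1$, we have $f=f_++f_-e^{-2\tau d}$, where
\[
N_\pm=\frac{e^{\pm\tau r}}2\Big(g\pm\frac{1-gd}{\sigma}\Big),\qquad
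D_\pm=\frac{e^{\pm\tau r}}2\Big(1\pm\frac{d+g}{\sigma}\Big).
\]
These functions are analytic for $|d|>1$ and at infinity, and $D_-(\infty)=0$. The coefficient of $(d+1)^{-j}$ in the expansion of $f_\pm$ thus has modulus at most $C3^j$. Let $f_{\pm,k}$ be the sum of the terms with $j\leq k$, and put
\[
\Psi:=f-f_{+,k}-f_{-,k}e^{-2\tau d}.
\]
On the circle $|d+1|=k$ and on the ray $d\geq k-1$, we have $|\Psi|\leq\eta_0:=C(3e^{2\tau}/k)^k$. The only singularity of $\Psi$ in $\mathbb C$ is a pole of order at most $k$ at $-1$. By Cauchy's estimates, its principal part $\Psi_0$ satisfies $|\Psi_0|\leq k\eta_0$ for $|d+1|\geq k$. The entire function $\Psi-\Psi_0$ is therefore bounded by $(k+1)\eta_0$ on the ray and, by the maximum principle, in the disc. With $U_f:=f_{+,k}+\Psi_0$ and $V_f:=f_{-,k}$, we obtain
\[
|f-U_f-V_fe^{-2\tau d}|\leq\eta\qquad\text{for all }d\geq0 .
\]
Both $U_f$ and $V_f$ are real polynomials of degree at most $k$ in $1/(d+1)$, and the bound on the coefficients gives
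\begin{equation}\label{eq:V}
|V_f|\leq C3^k\ \text{ for }d\geq0,\qquad |V_N|\leq C\ \text{ and }\ |V_D|\leq C/d\ \text{ for }d\geq5 .
\end{equation}

Let $R$ be a real rational function of degree at most $m-k$, with error $\delta_R(d):=|R(d)-e^{-2\tau d}|$. Then
\[
F_R:=\frac{U_N+V_NR}{U_D+V_DR}
\]
has degree at most $m$. At each $d\geq0$ with $|V_D|\delta_R\leq\frac18$, its denominator is at least $\frac14$, and
\begin{equation}\label{eq:FR}
|F_R-F_{\tau,g}|\leq C(|V_N|+|V_D|)\,\delta_R+\eta .
\end{equation}
We take for $R$ the best approximation, and for $p$ the resulting approximation of $P$. Then $|p-P|\leq C3^kE_{m-k}+\eta\leq H^{m+o(m)}$ on $[0,\infty)$, and in particular $1+pQ\geq\frac12$. By~\eqref{eq:pq}, $\kappa_{1,m}\leq H^{m+o(m)}$. Approximating $Q$ gives the same bound for $\kappa_{2,m}$.

\emph{Lower bound.} The functions $r,h_1,h_2$ are analytic at infinity, and $c/d\leq|h_j|\leq C$ for large $d$. We truncate their series in $1/d$ after the term $d^{-k}$. A tilde denotes these truncations and the vectors $\tilde\e_\pm,\tilde u_j$ built from them. Thus
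\begin{equation}\label{eq:trunc}
|\tilde u_j-u_j|\leq(C/d)^k,\qquad c/d\leq|\tilde h_j|\leq C\qquad\text{for }d\geq\sqrt m .
\end{equation}
For an admissible $B_1$, put $X:=B_1\tilde\e_-$ and $Y:=B_1\tilde\e_+$. The vectors $\tilde\e_\pm$ are orthogonal and have length at least one, so $|B_1|\leq|X|+|Y|$. Moreover,
\begin{equation}\label{eq:G}
d^{2k}B_1\tilde u_2=G_0+G_1e^{-2bd},\qquad G_0:=d^{2k}X,\quad G_1:=d^{2k}\tilde h_2Y,
\end{equation}
and $G_0,G_1$ are polynomials of degree at most $m+2k$.

Fix $s\geq0$, and suppose that $|\kappa_1(d)|\leq\delta d^s$ for all $d\geq\sqrt m$, with $\delta\leq1$. Inserting~\eqref{eq:trunc} into $|B_1u_2|\leq C\delta d^s|B_1u_1|$ gives
\[
|X+\tilde h_2e^{-2bd}Y|\leq C\delta d^s|Y|+\big(C\delta d^se^{-2ad}+\eta\big)\big(|X|+|Y|\big).
\]
Since $d^se^{-2ad}\to0$ uniformly for $d\geq\sqrt m$, this first shows that $|X|\leq Cd^s|Y|$, so that $Y\neq0$. Substituting this bound and dividing by $|\tilde h_2Y|$, we find for $R:=-G_0/G_1$ that
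\[
|R-e^{-2bd}|\leq C(\delta+\eta)d^{s+1}\qquad\text{for }d\geq\sqrt m .
\]
To remove the weight, let $\chi:=1/(1+(d/m^2)^k)$. Then $\chi d^{s+1}\leq m^{2s+2}$, and
\[
(1-\chi)e^{-2bd}\leq(d/m^2)^ke^{-2bd}\leq\big(k/(2bm^2)\big)^k
\]
is negligible. Hence $\chi R$, which has degree at most $m+3k$, approximates $e^{-2bd}$ on $[\sqrt m,\infty)$ within $Cm^{2s+2}\delta+\eta$. After a translation, this says that
\[
e^{-2b\sqrt m}E_{m+3k}\leq Cm^{2s+2}\delta+\eta ,
\]
and~\eqref{eq:GR} gives $\delta\geq H^{m+o(m)}$. The argument for $\kappa_2$ is the same, with $\e_+$ and $\e_-$ exchanged. The case $s=0$ bounds $\kappa_{j,m}$ from below.

The case $s>0$ covers the full iteration when one operator, say $\B_2$, is kept fixed. Indeed, $B_2\e_+$ is meromorphic at infinity, and it does not vanish identically because $r$ is not rational in $d$. By~\eqref{eq:u}, there is then an $s$ such that $|\kappa_2|\geq cd^{-s}$, and hence $|\kappa_1|\leq Cd^s|\rho|$, for large $d$. We have proved the following.

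\begin{theorem}\label{thm:halphen}
For all $\nu>0$, $\gamma\geq0$ and $0<\alpha<T$,
\[
\lim_{m\to\infty}\kappa_{1,m}^{1/m}=\lim_{m\to\infty}\kappa_{2,m}^{1/m}=H .
\]
If one of the two operators is a fixed real admissible operator whose factor $\kappa_j$ is bounded, and the other ranges over the real admissible operators of order $m$, then also $(\inf\sup_{d\geq0}|\rho|)^{1/m}\to H$.
\end{theorem}

The second statement applies, for example, when $I_2$ keeps the Dirichlet condition on $\y$ or the Neumann condition on $\dot\y$.

\section{Two optimized transmission conditions}\label{sec:4}

Theorem~\ref{thm:halphen} gives $\rho_m\leq H^{2m+o(m)}$. It gives no lower bound for $\rho_m$, since $\kappa_1$ and $\kappa_2$ may be small at different eigenvalues. We first exploit this possibility and then bound what it can achieve. Let
\[
\tau:=\min(a,b),\qquad\tau':=\max(a,b),\qquad
\eps:=\frac{\tau}{\tau'}=\frac{\min(\alpha,T-\alpha)}{\max(\alpha,T-\alpha)} .
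\]

\emph{Upper bound.} Let $F$ be the one of $P,Q$ that belongs to the length $\tau$, and $F^*$ the other one. We approximate $F^*$ by
\[
p_0:=\frac{r-r^{2m-1}}{1+r^{2m}}\geq0 .
\]
This function is invariant under $r\mapsto-1/r$, so it is rational in $d$, of degree at most $m$. We have $|p_0-r|\leq2r^{2m-1}$, and~\eqref{eq:u} gives $|F^*-r|\leq Ce^{-2\tau'd}$.

We approximate $F$ by $F_R$, where $R$ is the diagonal Pad\'e approximant of degree $n=m-k$ to $e^{-x}$, with $x=2\tau d$. Thus $R=\varphi_n(-x)/\varphi_n(x)$, where $\varphi_n$ has positive coefficients, $\varphi_n(0)=1$, and
\[
|\varphi_n(x)e^{-x}-\varphi_n(-x)|=\frac{x^{2n+1}}{(2n)!}\int_0^1t^n(1-t)^ne^{-tx}\dd t\qquad(x\geq0).
\]
This classical formula gives
\[
\delta_R\leq\min\Big\{2,\ \binom{2n}{n}^{-1}\frac{(2\tau d)^{2n+1}}{(2n+1)!}\Big\}.
\]
For $d\leq\sqrt m$, the error $\delta_R$ is negligible, and by~\eqref{eq:V} and~\eqref{eq:FR} so is $F_R-F$. For $d\geq\sqrt m$, the bounds~\eqref{eq:V} show that~\eqref{eq:FR} applies and that $|F_R|\leq C$, while $F^*=o(1)$. In both cases $1+F_RF^*\geq\frac12$. Also $1+p_0F\geq1$. The operators are therefore admissible, and
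\[
|\rho|\leq C3^k\big(e^{-2\tau'd}+r^{2m-1}\big)\binom{2n}{n}^{-1}\frac{(2\tau d)^{2n+1}}{(2n+1)!}+\eta
\leq C3^k\binom{2n}{n}^{-1}\eps^{2n+1}+\eta .
\]
In the last step we used $x^je^{-x}\leq j!$ for the first term. The second is negligible because $r\leq1$ and $2rd\leq1$. Hence $\limsup\rho_m^{1/m}\leq\eps^2/4$.

\emph{Two inequalities for exponential polynomials.} Consider
\[
\Phi(d)=\sum_{j=0}^SG_j(d)e^{-\omega_jd},
\]
with distinct real $\omega_j$ and complex polynomials $G_j$ of degree at most $n$. For a real step $\Delta\neq0$, let $L_j$ be the Lagrange basis polynomials of the nodes $\zeta_j=e^{-\omega_j\Delta}$, and let $\|\cdot\|_1$ be the sum of the moduli of the coefficients. We claim that
\begin{equation}\label{eq:extract}
|G_j(d)|e^{-\omega_jd}\leq\big(\|L_j\|_1+\|1-L_j\|_1\big)^{2n+1}\max_{0\leq i\leq S(2n+1)}|\Phi(d+i\Delta)| .
\end{equation}
To see this, set
\[
\Pi_j:=\sum_{i=n+1}^{2n+1}\binom{2n+1}{i}L_j^i(1-L_j)^{2n+1-i}.
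\]
Then $L_j^{n+1}$ divides $\Pi_j$, and $(1-L_j)^{n+1}$ divides $1-\Pi_j$. If $\mathcal T$ is the shift by $\Delta$, then $(\mathcal T-\zeta_l)^{n+1}$ annihilates $G_le^{-\omega_ld}$. Thus $\Pi_j(\mathcal T)\Phi=G_je^{-\omega_jd}$, and~\eqref{eq:extract} follows because $\|\cdot\|_1$ is submultiplicative.

The second inequality is due to Nazarov~\cite{Nazarov}. There is an absolute constant $C_0$ such that every linear combination $\Phi$ of $n'$ exponentials $e^{-\omega_jd}$ satisfies
\begin{equation}\label{eq:nazarov}
\max_J|\Phi|\leq e^{|J|\max_j|\omega_j|}\big(C_0|J|/|E|\big)^{n'-1}\sup_E|\Phi|
\end{equation}
for each compact interval $J$ and each subset $E\subset J$ of positive measure. It extends to our polynomial coefficients with $n'=(S+1)(n+1)$: replace $d^l$ by $((1-e^{-td})/t)^l$ and let $t\to0$.

\emph{Lower bound.} Let $\B_1,\B_2$ be admissible. We take
\[
n:=m+2k,\qquad J:=[d_*,2d_*],\qquad d_*:=(2n+1)/\tau',\qquad \xi:=b/\tau'\leq1,
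\]
and let $\Phi=G_0+G_1e^{-2bd}$ be the function in~\eqref{eq:G}. From any point of $J$, we can make $2n+1$ steps inside $J$ with one of $\Delta=\pm1/(2\tau')$. The nodes are $\zeta_0=1$ and $\zeta_1=e^{\mp\xi}$, so that $L_1=1-L_0$ and
\[
\|L_0\|_1+\|L_1\|_1=\frac{3+\zeta_1}{|1-\zeta_1|}\leq\frac{12}\xi .
\]
Since $2bd\leq4(2n+1)$ on $J$, we deduce from~\eqref{eq:trunc} and~\eqref{eq:extract} that
\[
c\,d^{2k-1}|B_1(d)|\leq\max_{j=0,1}|G_j(d)|\leq(12e^4/\xi)^{2n+1}\max_J|\Phi|\qquad\text{for all }d\in J .
\]
Since $2b|J|\leq2(2n+1)$, inequality~\eqref{eq:nazarov} shows that
\[
|\Phi(d)|\geq\tfrac12(2C_0e^2)^{-(2n+1)}\max_J|\Phi|
\]
on a subset of $J$ of measure greater than $|J|/2$. Put $c_0:=1/(24C_0e^6)$. On this subset, by~\eqref{eq:trunc} and because $d\leq Cm$,
\[
|\kappa_1|\geq c\,\frac{|B_1u_2|}{|B_1|}\geq c\,\frac{|\Phi|}{d^{2k}|B_1|}-\eta\geq\frac cm\Big(\frac{c_0b}{\tau'}\Big)^{2n+1}.
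\]
In the same way, $|\kappa_2|\geq(c/m)(c_0a/\tau')^{2n+1}$ on more than half of the same interval $J$. The two subsets meet, and at a common point $|\rho|\geq cm^{-2}(c_0^2\eps)^{2n+1}$. Since $n/m\to1$, we arrive at the following result, with $c_*=c_0^4$.

\begin{theorem}\label{thm:two}
There is an absolute constant $c_*>0$ such that, for all $\nu>0$, $\gamma\geq0$ and $0<\alpha<T$,
\[
c_*\eps^2\leq\liminf_{m\to\infty}\rho_m^{1/m}\leq\limsup_{m\to\infty}\rho_m^{1/m}\leq\min\{H^2,\eps^2/4\}.
\]
\end{theorem}

\emph{Relaxation.} Relaxing the data on $I_1$ with a parameter $\theta$, as in~\cite{GanderLu}, changes the convergence factor to $1-\theta+\theta\rho$. It then suffices for $\rho$ to be nearly constant and different from one, so a new argument is needed. We assume $a\neq b$, and we allow $\theta$ and the coefficients of the operators to be complex. Let
\[
M:=(1-\theta)B_1^TB_2+\theta B_2^TB_1 .
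\]
The matrix $M+M^T=B_1^TB_2+B_2^TB_1$ does not depend on $\theta$, and its squared Frobenius norm is $2|B_1|^2|B_2|^2+2|B_1\overline{B}_2^T|^2$. Thus $\|M\|\geq|B_1||B_2|/\sqrt2$, and
\begin{equation}\label{eq:M}
|1-\theta+\theta\rho|=\frac{|u_1^TMu_2|}{|B_1u_1|\,|B_2u_2|}\geq c\,\frac{|u_1^TMu_2|}{\|M\|}.
\end{equation}
The function $\Phi:=d^{4k}\tilde u_1^TM\tilde u_2$ is an exponential polynomial with the four distinct exponents $0$, $2a$, $2b$, $2a+2b$. Its coefficients $G_j$ have degree at most $n:=2m+4k$. They are the four entries $\tilde\e_\pm^TM\tilde\e_\pm$, with independent signs, each multiplied by $d^{4k}$ and by one of $1,\tilde h_1,\tilde h_2,\tilde h_1\tilde h_2$. Hence $\max_j|G_j|\geq c\,d^{4k-2}\|M\|$ for $d\geq\sqrt m$.

Fix $d_0\geq0$ and $\Delta>0$, and consider the finite set
\[
\Sigma_m:=\{d_0+i\Delta:\ i\in\mathbb N,\ m\leq i\leq m+6(2n+1)\}\subset[\sqrt m,Cm].
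\]
Let $d'$ maximize $d^{4k}\|M(d)\|$ on $\Sigma_m$. From $d'$ we can make $3(2n+1)$ steps in one direction inside $\Sigma_m$. By~\eqref{eq:extract}, some $d\in\Sigma_m$ satisfies
\[
|\Phi(d)|\geq C^{-m}(d')^{4k}\|M(d')\|\geq C^{-m}d^{4k}\|M(d)\| .
\]
The truncation error~\eqref{eq:trunc} is negligible, so~\eqref{eq:M} gives $|1-\theta+\theta\rho(d)|\geq c^{m+1}$. After decreasing $c$, this bound also holds for small $m$, since an operator of order $m$ has every larger order.

\emph{Polynomial acceleration.} Suppose in addition that both operators are admissible. Let $\Omega$ be the image under $1-\rho$ of a compact interval containing the finite set just used, and let $z_0\in\Omega$ have maximal modulus. Let $\psi$ be a polynomial of degree at most $\ell$ with $\psi(1)=1$. If $z_0=0$, then $\psi(\rho)=1$ on that interval. Otherwise the choice $\theta=1/z_0$ shows that $\operatorname{diam}\Omega\geq c^{m+1}|z_0|$. Since $\Omega$ is compact and connected, its logarithmic capacity is at least $\frac14\operatorname{diam}\Omega$. With the equilibrium measure $\mu_\Omega$, the Bernstein--Walsh inequality gives
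\[
1\leq\max_{z\in\Omega}|\psi(1-z)|\,\bigg(\frac{\exp\int\log|z|\dd\mu_\Omega}{\operatorname{cap}\Omega}\bigg)^{\ell}
\leq\max_{z\in\Omega}|\psi(1-z)|\,\Big(\frac4{c^{m+1}}\Big)^{\ell};
\]
see~\cite[Chapter 5]{Ransford} for both facts. This establishes the next theorem.

\begin{theorem}\label{thm:relax}
Let $\alpha\neq T/2$, and let $\Sigma\subset[0,\infty)$ contain an infinite arithmetic progression. There is a constant $c\in(0,1)$, depending only on $\nu,\gamma,T,\alpha$ and the progression, with the following property. For every $m\geq0$ and all real or complex operators of order $m$ with $B_jv_j\neq0$ on $\Sigma$,
\[
\inf_{\theta\in\mathbb C}\ \sup_{d\in\Sigma}|1-\theta+\theta\rho(d)|\geq c^{m+1}.
\]
If the operators are admissible, then every polynomial $\psi$ of degree at most $\ell$ with $\psi(1)=1$ satisfies $\sup_{d\geq0}|\psi(\rho(d))|\geq(c^{m+1}/4)^\ell$.
\end{theorem}

\begin{remark}
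The first bound holds for a single equation, the heat equation on the unit cube with Dirichlet boundary conditions, even if the coefficients are tuned to it. By Gauss's three squares theorem, each integer $8i+3$ with $i\geq0$ is a sum of three odd squares. The spectrum of the negative Laplacian therefore contains the progression $\pi^2(8i+3)$.
\end{remark}

\begin{remark}
The assumption $\alpha\neq T/2$ cannot be dropped from Theorem~\ref{thm:relax}. If $\alpha=T/2$ and $\gamma=0$, then $P=Q$. The complex conditions $B_1=(\mathrm i,1)$ and $B_2=(1,\mathrm i)$ of order zero give $\kappa_1=\kappa_2=\mathrm i$ for every $d$. Thus $\rho\equiv-1$, and $\theta=\frac12$ produces the exact interface data in one iteration.
\end{remark}

\section{Transmission conditions of fixed order}\label{sec:5}

We now fix $m,\gamma,T,\alpha$ and let $\nu\to0$, the regime in which SD$_1$ and SN$_1$ are slow for low frequencies~\cite{GanderLu}. For $b\geq\frac12$, we have
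\[
|w_1|\leq e^{-2a},\qquad |w_2|\leq e^{-2b\sigma}/r\leq2\sigma e^{-2b\sigma}\leq2e^{-2b}.
\]
Hence $v_1\to\e_+$ and $v_2\to\e_-$, uniformly in $d$ and $g$. The limiting factors are
\[
\kappa_1^0=\frac{B_1\e_-}{B_1\e_+},\qquad\kappa_2^0=\frac{B_2\e_+}{B_2\e_-},\qquad\rho^0=\kappa_1^0\kappa_2^0 .
\]
They are rational in $r$, of degree at most $2m+1$, $2m+1$ and $4m+2$. The substitution $r\mapsto-1/r$ fixes $d$, and sends $\e_+$ to $-\e_-/r$ and $\e_-$ to $\e_+/r$. Each of the three functions therefore has the symmetry
\begin{equation}\label{eq:sym}
|W(-1/r)|=1/|W(r)| .
\end{equation}

Let $Z_n$ be the Zolotarev number
\[
Z_n:=\inf_{\deg W\leq n}\ \frac{\sup_{[0,1]}|W|}{\inf_{[-\infty,-1]}|W|}.
\]
With $s=\sqrt2-1$, the map $x=s(r+s)/(1-sr)$ takes these two sets to $[s^2,1]$ and $[-1,-s^2]$, and it turns $r\mapsto-1/r$ into $x\mapsto-s^2/x$. The Gr\"otzsch ring function equals $\pi$ at $s^2$. Thus~\cite[Corollary 3.2 and (3.4)--(3.5)]{BT} give
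\begin{equation}\label{eq:Z}
\frac{2e^{-\pi n/2}}{(1+e^{-2\pi n})^2}\leq\sqrt{Z_n}\leq2e^{-\pi n/2},\qquad
\sqrt{Z_1}=\sqrt2-1,\qquad\sqrt{Z_2}=\frac{2^{1/4}-1}{2^{1/4}+1}.
\end{equation}
Zolotarev's extremal function is $\prod_{j=1}^n(x-x_j)/(x+x_j)$, with nodes $x_j\in(s^2,1)$ that satisfy $x_jx_{n+1-j}=s^2$; these are the optimal ADI parameters~\cite{Wachspress}. In the variable $r$, it has zeros $r_j\in(0,1)$ and poles $-1/r_j$. It is thus a multiple of
\[
W_n(r):=\prod_{j=1}^n\frac{r_j-r}{1+r_jr}.
\]
Every $W$ of degree at most $n$ that satisfies~\eqref{eq:sym} has $\sup_{[0,1]}|W|\geq\sqrt{Z_n}$. The function $W_n$ satisfies~\eqref{eq:sym} and gives equality.

\emph{Lower bound.} Take nearly optimal symbols along any sequence $\nu\to0$, and normalize their coefficient vectors. Along a subsequence they converge to nonzero polynomial symbols $B_1,B_2$. As $r$ is not rational in $d$, the functions $B_j\e_\pm$ have finitely many zeros. Away from these, $\kappa_j\to\kappa_j^0$ and $\rho\to\rho^0$ pointwise. Therefore $\liminf\kappa_{j,m}\geq\sqrt{Z_{2m+1}}$ and $\liminf\rho_m\geq\sqrt{Z_{4m+2}}$.

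\emph{Upper bound.} The linear map $B\mapsto r^mB\e_-$ takes symbols of order $m$ injectively to polynomials in $r$ of degree at most $2m+1$. Both spaces have dimension $2m+2$, so the map is onto. For any $2m+1$ nodes $r_j\in(0,1)$, we can thus choose $B_1$ with
\[
r^mB_1\e_-=\prod_j(r_j-r),\qquad\text{and then}\qquad r^mB_1\e_+=(-1)^m\prod_j(1+r_jr),
\]
by the substitution $r\mapsto-1/r$. This realizes $\kappa_1^0=\pm\prod_j(r_j-r)/(1+r_jr)$. Replacing a symbol $(\beta,\beta')$ by $(\beta',-\beta)$ realizes the same product, up to sign, as $\kappa_2^0$. We can therefore obtain $\kappa_j^0=\pm W_{2m+1}$, or $\rho^0=\pm W_{4m+2}$ by giving half of the nodes to each operator.

These symbols do not vanish for $d\geq0$ and satisfy $|\kappa_j^0|\leq1$. Hence $|B_1\e_+|\geq|B_1|/\sqrt2$ and $|B_2\e_-|\geq|B_2|/\sqrt2$. It follows that they are admissible for small $\nu$, and that $\kappa_j\to\kappa_j^0$ uniformly in $d$.

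Finally, the operators $\dot\lam+p\dot\y$ and $\dot\y-q\dot\lam$ have symbols $(p,1)K$ and $(1,-q)K$. Since $K\e_\pm=\pm\sigma\e_\pm$, their limiting factors are, up to sign, those of the operators $(p,1)$ and $(1,-q)$ of order zero. Both arguments thus apply to this family with $n=2$, and we conclude as follows.

\begin{theorem}\label{thm:zolotarev}
For every fixed $m\geq0$, $\gamma\geq0$ and $0<\alpha<T$,
\[
\lim_{\nu\to0}\kappa_{j,m}=\sqrt{Z_{2m+1}}\quad(j=1,2),\qquad\lim_{\nu\to0}\rho_m=\sqrt{Z_{4m+2}},
\]
where $Z_n$ satisfies~\eqref{eq:Z}. For the conditions $\dot\lam+p\dot\y$ and $\dot\y-q\dot\lam$, the infimum of $\sup_{d\geq0}|\rho|$ over admissible real $p,q$ tends to $(2^{1/4}-1)/(2^{1/4}+1)$.
\end{theorem}

\begin{remark}
If $\alpha=T/2$ and $\gamma=0$, the last family cannot beat the best real conditions $\lam+p\y$, $\y-q\lam$ for any $\nu$. Both families then have
\[
\rho=\frac{(p-x)(x-q)}{(1+px)(1+qx)}.
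\]
Without derivatives, $x=1/(\sigma\coth(a\sigma)+d)$ stays in $(0,1)$, so the optimum is at most $\sqrt{Z_2}$. With derivatives, $x=1/(\sigma\tanh(a\sigma)+d)$ covers $(0,1]$, so the optimum is at least $\sqrt{Z_2}$.
\end{remark}

\section{Numerical values and comments}\label{sec:6}

Table~\ref{tab:values} evaluates the limits of Theorem~\ref{thm:zolotarev}. For comparison, it includes SD$_1$ and SN$_1$, for which $\rho^0=-r^2$.
\begin{table}[ht]
\caption{Worst-case convergence factors in the limit $\nu\to0$. The last four rows are without relaxation.}
\label{tab:values}
\centering
\begin{tabular}{l|c}
transmission conditions & factor\\
\hline
SD$_1$ or SN$_1$ & $1$\\
SD$_1$ or SN$_1$ with $\theta=2/3$ & $1/3$\\
best $\dot\lam+p\dot\y$, $\dot\y-q\dot\lam$ & $8.64\times10^{-2}$\\
best of order $0$ & $8.64\times10^{-2}$\\
best of order $1$ & $1.61\times10^{-4}$\\
best of order $2$ & $3.01\times10^{-7}$
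\end{tabular}
\end{table}
The third and fourth rows are attained by $p\approx0.806$ and $q\approx0.107$ in the scaled variables. In this limit, the conditions proposed in~\cite{GanderLu} do improve on SN$_1$, but only to the level of the conditions of~\cite{GanderKwok}. Combining values with first derivatives gains a further factor of more than $500$.

The limits $\nu\to0$ and $m\to\infty$ do not commute. Letting $\nu\to0$ amounts to an analysis on unbounded subdomains, and it predicts that each additional derivative improves a subdomain solve by about $e^\pi\approx23.1$. By Theorem~\ref{thm:halphen}, the average gain per derivative as $m\to\infty$ is only $1/H\approx9.29$, for every fixed $\nu$ and $T$. Note also that Theorem~\ref{thm:zolotarev} does not extend to relaxed iterations: the Dirichlet--Neumann pair $\y,\dot\y$ studied in~\cite{GanderLuDN} has $\rho^0\equiv-1$, which $\theta=\frac12$ cancels.

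Theorem~\ref{thm:two} determines the rate for two optimized conditions only up to an absolute constant. We have not determined whether $\rho_m^{1/m}$ converges. If it does, its limit is smaller than $H^2$ whenever $\eps<2H$, so the two conditions should not be designed separately. We have also not addressed the cost and conditioning of high order conditions after discretization in time.

\end{document}
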